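# A SHORT PROOF OF THE ASYMPTOTIC EFFICIENCY OF ORDER SELECTION FOR A LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\{x_t\}$ be a stationary Gaussian autoregression of infinite order whose coefficients are absolutely summable and whose autoregressive power series has no zero in the closed unit disc. Models of orders $k\le K_n$ are fitted to $n$ observations by least squares, where $K_n\to\infty$ and $K_n^2/n\to0$. Shibata (1980) proved that the order minimizing $(n-K_n+2k)\hat\sigma_k^2$ is asymptotically efficient for predicting an independent realization, as are the orders given by FPE and AIC. A short proof is given under the same assumptions. All the fits are compared within the largest model, and the moment calculations reduce to one lemma on the inner product of two Gaussian vectors. With a substitute for that lemma, the proof also covers i.i.d. innovations with a finite fourth moment.

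*AMS subject classifications.* Primary 62M10; secondary 62M20.

*Key words and phrases.* Autoregression, order selection, AIC, asymptotic efficiency, quadratic forms.

**1. Introduction.** The FPE and AIC rules of Akaike (1970, 1974) choose the order of an autoregression by penalizing the residual variance. Their optimality for a Gaussian process of infinite order was established by Shibata (1980). His proof uses eight lemmas. It involves moments of the process up to order sixteen, an enumeration of the fourth cross moments of the sample autocovariances, and a uniform bound on sums of predictor coefficients taken from Berk (1974).

Later work has enlarged the scope of the theorem. Non-Gaussian innovations were treated by Karagrigoriou (1997) and Lee and Karagrigoriou (2001). Ing and Wei (2005) obtained efficiency for predicting the observed realization itself, assuming moments of all orders and further regularity. Jirak and Köstenberger (2024) replaced independent innovations by a weak dependence condition, assuming more than eight moments and following Shibata's general approach. Our aim is to simplify the proof of the original theorem.

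We keep Shibata's plan of approximating the loss and the criterion uniformly in the order, and his device of summing fourth moments over the orders, which Li (1987) also uses in regression. Two changes shorten the work. First, we use a single regression residual, that of the largest model. Its sum of squares is common to all orders, so the fluctuations of the separate residual variances never have to be estimated. Second, all the uniform control of the noise is drawn from one fourth moment bound for a scalar.

The individual tools are familiar. The bound for the sample covariance matrix is that of Berk (1974). Comparing empirical and theoretical norms on one large space is an idea found in Baraud, Comte and Viennet (2001). The orthonormalized lags are the usual backward prediction errors, averaging over a Gaussian direction is a standard way to compute moments of a norm, and the telescoping step in Lemma 3.3 is a discrete form of the elementary inequality used by Gallagher (1967).

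Section 2 fixes the notation and the coordinates. The lower bound for the loss is proved in Section 3, and Section 4 shows that it is attained. These sections contain Theorems 3.2, 4.1 and 4.2 of Shibata (1980), and use none of his lemmas. In Section 5 the assumption of normality is removed.

**2. Least squares prediction in orthonormal coordinates.** Let

$$x_t+a_1x_{t-1}+a_2x_{t-2}+\cdots=e_t,\qquad t=0,\pm1,\ldots, \tag{2.1}$$

and put $a=(a_1,a_2,\ldots)'$ and $A(z)=1+\sum_{j\ge1}a_jz^j$.

*Assumptions.*

(A.1) $\{x_t\}$ is stationary, the $e_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$, and $\sum_j|a_j|<\infty$.

(A.2) $A(z)\ne0$ for $|z|\le1$.

(A.3) The largest order $K_n$ satisfies $K_n\to\infty$ and $K_n^2/n\to0$.

(A.4) Infinitely many $a_j$ are nonzero.

By Wiener's theorem (Zygmund (1959, page 245)), $1/A(z)=\sum_{j\ge0}b_jz^j$ with $\sum|b_j|<\infty$. Thus $x_t=\sum_{j\ge0} b_je_{t-j}$, and $e_t$ is independent of $\{x_s,e_s:s<t\}$. The spectral density $\sigma^2/(2\pi|A(e^{i\omega})|^2)$ is continuous and positive. Hence there are constants $0<m\le M<\infty$ such that, for square summable $\alpha$,

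$$m\|\alpha\|^2\le\|\alpha\|_R^2:=E\Big(\sum_{i\ge1}\alpha_ix_{t-i}\Big)^2\le M\|\alpha\|^2. \tag{2.2}$$

Here $\|\cdot\|$ is the Euclidean norm. For matrices it denotes the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Finite vectors are extended by zeros when necessary.

Write $K=K_n$ and $N=n-K$. Sums over $t$ run from $K+1$ to $n$, and $k$ ranges over $1,\ldots,K$. Let $\hat a(k)$ minimize

$$N^{-1}\sum_t(x_t+\alpha_1x_{t-1}+\cdots+\alpha_kx_{t-k})^2,$$

and let $\hat\sigma_k^2$ be the minimum. If $\hat a(k)$ is used to predict an independent realization one step ahead, the conditional mean squared error is $\sigma^2+\ell_n(k)$, where

$$\ell_n(k)=\|\hat a(k)-a\|_R^2 .$$

Let $a(k)$ be the projection of $a$, in the norm $\|\cdot\|_R$, on the vectors supported by the first $k$ coordinates. Put

$$\beta_k=\|a(k)-a\|_R^2,\qquad L_n(k)=k\sigma^2/N+\beta_k,$$

and let $k_n^*$ minimize $L_n(k)$. By (2.2) and (A.4), $\beta_k$ is positive and decreases to zero.

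Dividing $x_t$ by $\sigma$ leaves $\hat a(k)$ unchanged and divides $\hat\sigma_k^2$, $\ell_n(k)$ and $L_n(k)$ by $\sigma^2$. *We therefore take $\sigma=1$ from now on.* For each fixed $j$ we have $NL_n(k)\ge\min(j,N\beta_j)$ for all $k$. Consequently

$$\lambda_n:=NL_n(k_n^*)\to\infty,\qquad NL_n(k)\ge k\vee\lambda_n, \tag{2.3}$$

where $\vee$ denotes the maximum.

Now apply the Gram–Schmidt procedure in $L^2$ to the coordinates of $X_t=(x_{t-1},\ldots,x_{t-K})'$. This gives $z_t=TX_t$, with $T$ lower triangular and $Ez_tz_t'=I$. Since $T'T=(EX_tX_t')^{-1}$, we have $\|T\|^2\le1/m$. Define $\theta$ by $a(K)=-T'\theta$, and put $d_t=\sum_{i\ge1}(a_i(K)-a_i)x_{t-i}$. Then (2.1) becomes

$$x_t=\theta'z_t+d_t+e_t,\qquad Ez_td_t=0,\qquad Ed_t^2=\beta_K. \tag{2.4}$$

Let $\Pi_k$ be the projection of $\mathbb R^K$ on its first $k$ coordinates. The vector $\alpha=-T'c$ is supported by those coordinates exactly when $c$ is, and

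$$\|\alpha-a\|_R^2=\|c-\theta\|^2+\beta_K,\qquad \beta_k=\|(I-\Pi_k)\theta\|^2+\beta_K. \tag{2.5}$$

The second identity follows by minimizing the first over the range of $\Pi_k$. The fits will be described in terms of

$$G=N^{-1}\sum_tz_tz_t',\qquad \rho=N^{-1}\sum_tz_td_t,\qquad \xi=N^{-1}\sum_tz_te_t,$$

none of which depends on $k$.

DEFINITION 2.1. We write $Y_n(k)\simeq Z_n(k)$ if

$$\operatorname*{p-lim}_{n\to\infty}\ \max_{1\le k\le K}|Y_n(k)-Z_n(k)|/L_n(k)=0,$$

where p-lim denotes a limit in probability.

Such relations may be added. Moreover, if $Y_n(k)\simeq Z_n(k)$ with $|Z_n(k)|\le L_n(k)$, then $\varepsilon_n(k)Y_n(k)\simeq0$ whenever $\max_k|\varepsilon_n(k)|\to0$ in probability.

**3. A lower bound for the loss of a selected order.** The first lemma is the only place where normality of the process is used.

LEMMA 3.1. *Let $U,V\in\mathbb R^N$ be jointly Gaussian with zero means and covariance matrices $\Sigma_U,\Sigma_V$. Then $W=U'V-EU'V$ satisfies*

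$$EW^2\le2\|\Sigma_U\|\operatorname{tr}\Sigma_V, \tag{3.1}$$

$$EW^4\le3(EW^2)^2+24\|\Sigma_U\|\,\|\Sigma_V\|\,EW^2. \tag{3.2}$$

PROOF. Write $U=\Phi g$ and $V=\Psi g$ with $g$ standard normal, and let $\mu_i$ be the eigenvalues of $H=(\Phi'\Psi+\Psi'\Phi)/2$. Then

$$\sum_i\mu_i^2=\|H\|_F^2\le\|\Phi\|^2\|\Psi\|_F^2=\|\Sigma_U\|\operatorname{tr}\Sigma_V,\qquad \max_i\mu_i^2=\|H\|^2\le\|\Sigma_U\|\,\|\Sigma_V\|.$$

Since $W$ is distributed as $\sum\mu_i(g_i^2-1)$, we have $EW^2=2\sum\mu_i^2$ and $EW^4=3(EW^2)^2+48\sum\mu_i^4$. Both bounds follow. ∎

LEMMA 3.2. *Under* (A.1)–(A.4), *$\eta_n:=\|G-I\|+\|\rho\|/\beta_K^{1/2}$ tends to zero in probability.*

PROOF. Apply (3.1) with $U_t=x_{t-i}$, and with $V_t=x_{t-j}$ or $V_t=d_t$, where $1\le i,j\le K$. By (2.2), $\|\Sigma_U\|\le M$ and $Ex_t^2\le M$. Thus each entry of $N^{-1}\sum_tX_tX_t'$ has variance at most $2M^2/N$. Each entry of $N^{-1}\sum_tX_td_t$ has mean zero and variance at most $2M\beta_K/N$. Summing over the entries and using $\|T\|^2\le1/m$ gives

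$$E\|G-I\|^2\le\frac{2M^2K^2}{m^2N},\qquad \frac{E\|\rho\|^2}{\beta_K}\le\frac{2MK}{mN}.$$

Both bounds tend to zero by (A.3). ∎

LEMMA 3.3. *Under* (A.1)–(A.4),

$$\xi'(I-\Pi_k)\theta\simeq0\qquad\text{and}\qquad\|\Pi_k\xi\|^2\simeq k/N.$$

PROOF. Put $\zeta=N^{1/2}\xi$. For a unit vector $v\in\mathbb R^K$, take $U_t=e_t$ and $V_t=v'z_t$, so that $U'V=N^{1/2}v'\zeta$. The terms $U_tV_t$ are martingale differences of unit variance. Hence $EU'V=0$ and $E(U'V)^2=N$.

With $\gamma=T'v$ we have $V_t=\sum_{i\le K}\gamma_ix_{t-i}$. The triangle inequality in $L^2$, applied to $u'V$ for unit vectors $u$, gives

$$\|\Sigma_V\|\le M\Big(\sum_i|\gamma_i|\Big)^2\le MK/m.$$

As $\Sigma_U=I$, (3.2) yields $E(v'\zeta)^4\le3+24MK/(mN)$. By (A.3), for all large $n$ and every $v\in\mathbb R^K$,

$$E(v'\zeta)^2=\|v\|^2,\qquad E(v'\zeta)^4\le3(1+1/K)\|v\|^4. \tag{3.3}$$

For the first assertion take $v=(I-\Pi_k)\theta$, for which $\|v\|^2\le L_n(k)$ by (2.5). Then (3.3) and (2.3) give

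$$E\max_k\Big(\frac{\xi'(I-\Pi_k)\theta}{L_n(k)}\Big)^4\le\sum_{k\le K}\frac{6}{(NL_n(k))^2}\le\sum_{k\ge1}\frac6{(k\vee\lambda_n)^2},$$

which tends to zero by dominated convergence.

For the second, put $D_k=\|\Pi_k\zeta\|^2-k$ and $D_0=0$; then $ED_k=0$. Let $g$ be a standard normal vector in $\mathbb R^K$, independent of the process. We have $E_g(g'\Pi_k\zeta)^4=3\|\Pi_k\zeta\|^4$ and $E\|\Pi_kg\|^4=k(k+2)$. Taking $v=\Pi_kg$ in (3.3) and averaging over $g$, we obtain

$$ED_k^2=E\|\Pi_k\zeta\|^4-k^2\le(1+1/K)k(k+2)-k^2\le5k.$$

Also $E(D_j-D_{j-1})^2=E\zeta_j^4-1\le5$. The Cauchy–Schwarz inequality therefore gives $E|D_j^2-D_{j-1}^2|\le10j^{1/2}$. Now $D_k^2\le\sum_{j\le k}|D_j^2-D_{j-1}^2|$, and $NL_n(k)\ge j\vee\lambda_n$ for $j\le k$. Hence

$$E\max_k\Big(\frac{D_k}{NL_n(k)}\Big)^2\le\sum_{j\ge1}\frac{10j^{1/2}}{(j\vee\lambda_n)^2},$$

which again tends to zero by dominated convergence. ∎

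PROPOSITION 3.1. *Under* (A.1)–(A.4), *$\ell_n(k)\simeq L_n(k)$.*

PROOF. Write $\hat a(k)=-T'\hat c$ and $h=\hat c-\theta$, suppressing $k$. By (2.5),

$$\ell_n(k)=\|h\|^2+\beta_K=\|\Pi_kh\|^2+\beta_k. \tag{3.4}$$

By (2.4) the fitted residuals are $e_t+d_t-h'z_t$, so the normal equations read $\Pi_k(\xi+\rho-Gh)=0$. With $q=\Pi_k\{\rho-(G-I)h\}$, it follows that

$$h=\Pi_k\xi+q-(I-\Pi_k)\theta,\qquad\|q\|\le\eta_n\ell_n(k)^{1/2}. \tag{3.5}$$

The inequality uses $\|h\|^2\le\ell_n(k)$ and $\beta_K\le\ell_n(k)$. Thus $\ell_n(k)=\|\Pi_k\xi+q\|^2+\beta_k$, and the triangle inequality gives

$$\big|\ell_n(k)^{1/2}-(\|\Pi_k\xi\|^2+\beta_k)^{1/2}\big|\le\eta_n\ell_n(k)^{1/2}.$$

Here $\eta_n\to0$ in probability by Lemma 3.2, and $\|\Pi_k\xi\|^2+\beta_k\simeq L_n(k)$ by Lemma 3.3. ∎

THEOREM 3.1 (*Shibata's lower bound*). *Assume* (A.1)–(A.4). *For every random order $\tilde k\in\{1,\ldots,K_n\}$ and every $\varepsilon>0$,*

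$$\lim_{n\to\infty}P\big(\|\hat a(\tilde k)-a\|_R^2\ge(1-\varepsilon)L_n(k_n^*)\big)=1.$$

PROOF. By Proposition 3.1, $\ell_n(\tilde k)/L_n(\tilde k)\to1$ in probability, and $L_n(\tilde k)\ge L_n(k_n^*)$. ∎

**4. Order selections which attain the bound.** Let $\hat k$ be any minimizer of

$$S_n(k)=(N+2k)\hat\sigma_k^2,\qquad1\le k\le K_n.$$

No further moment estimates are needed to analyse it.

PROPOSITION 4.1. *Assume* (A.1)–(A.4), *and put $s_n=N^{-1}\sum_t(e_t+d_t)^2-\beta_K$. Then $s_n\to1$ in probability, and*

$$\hat\sigma_k^2-s_n\simeq L_n(k)-2k/N. \tag{4.1}$$

PROOF. The first claim follows from the law of large numbers for $e_t^2$, from $E(N^{-1}\sum_td_t^2)=\beta_K\to0$, and from the Cauchy–Schwarz inequality.

Expanding the mean square of the residuals $e_t+d_t-h'z_t$ and using (3.4), we find

$$\hat\sigma_k^2-s_n=\ell_n(k)-2h'\xi+h'\{(G-I)h-2\rho\}.$$

The first term is $\simeq L_n(k)$. The last is at most $2\eta_n\ell_n(k)$ in absolute value, and so is $\simeq0$. By (3.5),

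$$h'\xi=\|\Pi_k\xi\|^2+q'\Pi_k\xi-\xi'(I-\Pi_k)\theta,$$

where $|q'\Pi_k\xi|\le\eta_n(\ell_n(k)+\|\Pi_k\xi\|^2)\simeq0$. Lemma 3.3 now gives $h'\xi\simeq k/N$, which proves (4.1). ∎

THEOREM 4.1 (*Shibata's efficiency theorem*). *Assume* (A.1)–(A.4). *Then*

$$\operatorname*{p-lim}_{n\to\infty}\ \|\hat a(\hat k)-a\|_R^2/L_n(k_n^*)=1.$$

PROOF. We have

$$S_n(k)/N-s_n=(1+2k/N)(\hat\sigma_k^2-s_n)+2ks_n/N.$$

Since $K/N\to0$ and $|L_n(k)-2k/N|\le L_n(k)$, (4.1) shows that the first term on the right is $\simeq L_n(k)-2k/N$. The second is $\simeq2k/N$, because $s_n\to1$ in probability. Therefore

$$S_n(k)/N-s_n\simeq L_n(k). \tag{4.2}$$

As $s_n$ does not depend on $k$, there are random $\varepsilon_n\to0$ in probability such that

$$(1-\varepsilon_n)L_n(\hat k)\le S_n(\hat k)/N-s_n\le S_n(k_n^*)/N-s_n\le(1+\varepsilon_n)L_n(k_n^*).$$

Together with $L_n(\hat k)\ge L_n(k_n^*)$, this gives $L_n(\hat k)/L_n(k_n^*)\to1$ in probability. Proposition 3.1 allows $L_n(\hat k)$ to be replaced by $\ell_n(\hat k)$. ∎

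The same argument applies to perturbed criteria.

THEOREM 4.2. *Assume* (A.1)–(A.4). *Let $\delta_n(k)$ be real random variables such that $\max_k|\delta_n(k)|/N\to0$ in probability and $\delta_n(k)/N\simeq\delta_n(k_n^*)/N$. Then Theorem* 4.1 *holds for any minimizer of $(N+2k+\delta_n(k))\hat\sigma_k^2$ over $1\le k\le K_n$.*

PROOF. By (4.1) and the two conditions on $\delta_n$,

$$\delta_n(k)\hat\sigma_k^2/N\simeq\delta_n(k)s_n/N\simeq\delta_n(k_n^*)s_n/N.$$

The right side does not depend on $k$. Thus (4.2) holds for the new criterion, with $s_n(1+\delta_n(k_n^*)/N)$ in place of $s_n$, and the rest of the proof is unchanged. ∎

EXAMPLE 4.1. The multipliers $n+2k$, $n(n+k)/(n-k)$ and $n\exp(2k/n)$ of $\hat\sigma_k^2$ give, respectively, the criterion in Shibata's abstract, FPE and AIC. In each case $\delta_n(k)=K+O(K^2/n)$ uniformly in $k$. Since $K^2/n\to0$ and $NL_n(k)\ge1$, Theorem 4.2 applies to all three.

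**5. Remarks and an extension.** In Shibata's proof, the population residuals of every order are squared and summed, and each sum is compared with the one at $k_n^*$. His Lemmas 4.2–4.4 serve this comparison. Here it disappears, because $s_n$ is the same for all orders. His sixteenth moment calculation in Lemma 3.4 is replaced by the averaging and telescoping steps that follow (3.3). Berk's bound on predictor coefficients is also unnecessary, since the crude estimate $\|\Sigma_V\|\le MK/m$ suffices under (A.3).

Normality can be removed by changing Lemma 3.1 alone. The calculation of fourth moments of quadratic forms used for this purpose is classical; compare de Jong (1987). No priority is claimed for the resulting statement, for which see Karagrigoriou (1997) and Lee and Karagrigoriou (2001). We have not examined the proofs in those two papers.

THEOREM 5.1. *Theorems* 3.1, 4.1 *and* 4.2 *remain true if normality in* (A.1) *is replaced by the assumption that the $e_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite fourth moment.*

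PROOF. Take $\sigma=1$, and let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $e_t$. Every pair $U,V$ used in Section 3 has the form $U=\Phi e$, $V=\Psi e$, where $e$ is the sequence of innovations and the rows of $\Phi,\Psi$ are square summable. Inequality (3.2) was used only with $U_t=e_t$ and with $V_t$ depending on earlier innovations, so that $\Phi'\Psi$ has zero diagonal. The values of the constants 2 and 24 played no role. It is therefore enough to prove (3.1), and (3.2) in the zero diagonal case, with these two constants replaced by constants depending on $\kappa_3,\kappa_4$.

Suppose first that $\Phi,\Psi$ have finitely many nonzero columns, and define $H$ as in Lemma 3.1. The bounds given there for $\|H\|_F$ and $\|H\|$ still hold. The identity

$$EW^2=2\|H\|_F^2+\kappa_4\sum_iH_{ii}^2$$

then proves the analogue of (3.1).

If $H$ has zero diagonal, each innovation occurs at most four times in a nonzero term of $W^4=(e'He)^4$. Expand the expectation of each term in cumulants. A partition of the eight index positions contributes only if it has no singleton and no block containing both positions of one factor $H_{ij}$. The possible block sizes are therefore $(2,2,2,2)$, $(4,2,2)$, $(3,3,2)$ and $(4,4)$. The first type gives the Gaussian value $3(EW^2)^2+48\operatorname{tr}H^4$. The other three give fixed multiples of

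$$\kappa_4\sum_i\{(H^2)_{ii}\}^2,\qquad\kappa_3^2\sum_{i,j}H_{ij}^2(H^2)_{ij},\qquad\kappa_4^2\sum_{i,j}H_{ij}^4 .$$

Each of these three sums, like $\operatorname{tr}H^4$, is at most $\|H\|^2\|H\|_F^2=\|H\|^2EW^2/2$ in absolute value. This proves the analogue of (3.2).

In general, keep finitely many columns of $\Phi$ and $\Psi$ and let their number increase. Truncation does not increase either matrix norm, and it preserves the zero diagonal. The truncated $U,V$ converge in $L^4$, because

$$E\Big(\sum_jc_je_j\Big)^4\le(3+|\kappa_4|)\Big(\sum_jc_j^2\Big)^2.$$

Hence the truncated $W$ converges in $L^2$. The second moment bound passes to the limit directly, and the fourth moment bound does so by Fatou's lemma along an almost surely convergent subsequence. ∎
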